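# Sharp thresholds for variable selection by weighted $L_1$ penalties with marginal weights

Claude

*Autonomous unpublished manuscript*

In high dimensions, the weights of an adaptive $L_1$ penalty are often computed from marginal regressions. We determine how many observations such procedures need for exact variable selection under the standard Gaussian design. In the linear model the usual weights never help: for every coefficient vector and noise level, their threshold is at least that of the unweighted Lasso. When the dimension is ultra-high, we obtain the exact threshold for convex weight functions. It ranks the Lasso ahead of componentwise regression (CR), and CR ahead of penalized componentwise regression (PCR), and the first gap can be arbitrarily large. We also find the optimal threshold among all measurable weight functions. It is attained by explicit nonconvex weights and can approach half the Lasso threshold. Lower bounds with sharp constants are proved for arbitrary loss functions, including those used in classification.

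**Keywords and phrases:** Adaptive Lasso, Componentwise regression, Exact selection, Phase transition, Weighted $L_1$ penalty.

## 1. INTRODUCTION

The Lasso (Tibshirani, 1996) penalizes all coefficients equally. Zou (2006) showed that, in fixed dimension, weights inversely proportional to a pilot estimate improve its ability to select variables. When the number $p$ of variables exceeds the sample size $n$, a convenient pilot is the vector of marginal regression coefficients (Huang et al., 2008). Jiang and Zhang (2013) carried this construction over to convex Bregman losses under the name CR. They also introduced a soft-thresholded version, PCR, and argued that PCR improves on CR and that both improve on the Lasso. Marginal weights have recently returned, with sign constraints, in the uniLasso of Chatterjee et al. (2025).

For the Lasso, the cost of exact selection is well understood. With $s$ relevant variables and a standard Gaussian design, Wainwright (2009) located a sharp transition at $2s\log(p-s)$ observations. Marginal regression alone was studied by Fletcher et al. (2009) and Genovese et al. (2012). For the combination of the two, the results known to us are sufficient conditions, which cannot show whether weighting saves any observations. The difficulty is that the weights and the fit use the same data. An irrelevant variable that receives a small weight by chance also tends to be correlated with the residual.

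We settle the question for the standard Gaussian design, where the population marginal coefficients equal the true ones. In the linear model, CR, PCR, their powers and their sign-constrained versions are dominated by the Lasso for every signal. When $\log s=o(\log p)$, we compute thresholds of the form $n\sim\rho\cdot 2s\log p$ and prove that

$$
\tfrac12\rho_{\rm L}\le\rho_*\le\rho_{\rm L}\le\rho_{\rm CR}\le\rho_{\rm PCR}.
$$

Here $\rho_{\rm L}$ is the Lasso constant and $\rho_*$ is the best constant attainable by any function of the marginal coefficients. The last three inequalities are strict unless the coefficients are asymptotically of equal size. Marginal information can thus be useful, but inverse weights have the wrong shape to exploit it.

Section 2 states the domination theorem. Section 3 treats general losses and classification. Section 4 gives the exact thresholds and the optimal weights. Conditions and proofs are in the Appendix.

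## 2. REGRESSION WITH MARGINAL WEIGHTS

### 2.1 Weight rules

Let $X_0,X_1,\ldots,X_p$ be independent $N(0,I_n)$ vectors, let $X=(X_1,\ldots,X_p)$, and suppose that

$$
Y=X\beta+\sigma X_0,\qquad \sigma>0. \tag{1}
$$

The support $S$ of $\beta$ has size $s$, and $b_1\le\cdots\le b_s$ are the absolute values of the nonzero coefficients. All of these may depend on $n$. Write $|\cdot|$ for the Euclidean norm, $\langle x,x'\rangle_n=x^Tx'/n$ and $\|x\|_n=|x|/\sqrt n$. The marginal coefficients are $T_j=\langle X_j,Y\rangle_n$.

A *rule* is a Borel function $W:\mathbb R\to[0,\infty]$. The corresponding estimator minimizes

$$
\frac12\|Y-Xa\|_n^2+\lambda\sum_{j=1}^p\omega_jW\{T_j\,\mathrm{sign}(a_j)\}\,|a_j|, \tag{2}
$$

with $\infty\cdot0=0$. The factors $\omega_j$ are close to one and account for column normalization. The main examples are as follows.

- The Lasso has $W\equiv1$ and $\omega_j=1$.
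- CR has $W(t)=1/|t|$ and $\omega_j=\|X_j\|_n^2$.
- PCR with threshold $\kappa$ has $W(t)=1/(|t|-\kappa)_+$ and the same $\omega_j$.
- Setting $W=\infty$ on $(-\infty,0]$ forces agreement with the marginal signs. Applied to CR, this gives the uniLasso without its leave-one-out step.

A rule is *convex* if it is nonincreasing and convex on $[0,\infty)$ and $W(-t)\ge W(t)$ for $t>0$. The examples and their positive powers are convex.

A sequence of rules *succeeds* if, for some deterministic $\lambda_n$, the minimizer of (2) is unique and has the sign vector of $\beta$ with probability tending to one. It *fails* if, with probability tending to one, no minimizer for any $\lambda>0$ has that sign vector. Failure therefore covers every data-driven choice of $\lambda$.

### 2.2 Domination by the Lasso

Define

$$
n_{\rm L}=2s\log p+2\sigma^2\max_{1\le K\le s}\frac{(\sqrt{\log p}+\sqrt{\log K})^2}{b_K^2}. \tag{3}
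$$

**Theorem 1.** *Assume model (1) and Condition 1 in the Appendix, and fix $\epsilon>0$.*

*(1) If $n\ge(1+\epsilon)n_{\rm L}$, the Lasso succeeds.*

*(2) If $n\le(1-\epsilon)n_{\rm L}$, a deterministic sequence of convex rules $W=W_n$ fails in each of the following cases:*

- *(a) $W$ is constant;*
- *(b) $t^\nu W(t)$ is nonincreasing on $(0,\infty)$ for some fixed $\nu>0$;*
- *(c) $\log s=o(\log p)$.*

We add three comments.

First, Condition 1 places no restriction on $\sigma$ or on the sizes of the coefficients, and it permits $s$ to be a power of $p$. Case (b) contains CR, PCR with any sequence $\kappa_n$, their powers, and their sign-constrained versions. The rule may be chosen with knowledge of $b_1,\ldots,b_s$ and $\sigma$.

Second, the reason for the domination is geometric. Mixing the residual with $Y$ only rescales the fitted coefficients, but it adds a multiple of $T_j$ to each weight in the optimality conditions. A linearly decreasing rule therefore acts like a constant one. A convex rule is a supporting line plus a nonnegative excess. The line determines whether irrelevant variables are excluded. The excess shrinks the relevant coefficients further and so inflates the residual. This inflation is the shrinkage noise discussed for the Lasso by Su et al. (2017).

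Third, the theorem concerns exact selection with independent inputs. It does not compare prediction errors, nor does it exclude a benefit from weighting under correlated designs.

### 2.3 Comparison with previous results

The statements about the Lasso refine known results. The first term of (3) is the threshold of Wainwright (2009), whose primal-dual argument we use. For equal coefficients, the constant in the second term corresponds to the exact recovery boundary of Genovese et al. (2012). The main new assertion is part (2) for estimated weights.

The theorems of Huang et al. (2008) and Jiang and Zhang (2013) give sufficient conditions and do not conflict with Theorem 1. Neither do the simulations in the latter paper, which tune $\lambda$ for prediction and report average numbers of errors. Zhou et al. (2009) and van de Geer et al. (2011) study weights computed from a preliminary Lasso fit. Such weights are not marginal and are outside our scope.

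## 3. GENERAL LOSSES AND CLASSIFICATION

Now replace the quadratic loss by $n^{-1}\sum_iQ(Y_i,F^{-1}(\theta_i))$, where $F$ is a link and $\theta_i$ is the linear predictor. Let $\mathrm q_1(y;\theta)$ be the derivative of the loss in $\theta$. Suppose that a stationary point of the criterion with penalty $\sum_jw_j|a_j|$ has support $S$. Its score vector $R$, with entries $R_i=-\mathrm q_1(Y_i;\widehat\theta_i)$, satisfies

$$
|\langle X_j,R\rangle_n|\le w_j\ \text{ for all }j,\quad\text{with equality for }j\in S. \tag{4}
$$

The next result uses only (4) and needs no model for the response.

**Theorem 2.** *Let $X$ be standard Gaussian and $S$ deterministic, with $s/n\to0$ and $p/n\to\infty$. For each $\epsilon>0$ there is $\eta>0$ for which the following holds with probability tending to one. Take any nonzero $U,R\in\mathbb R^n$, any nonincreasing $W:[0,\infty)\to[0,\infty]$ and any $\omega_j\in[1-\eta,1+\eta]$. Put $T_j=\langle X_j,U\rangle_n$ and $w_j=\omega_jW(|T_j|)$, and suppose that (4) holds.*

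*(1) Then $n\ge(1-\epsilon)s\log(p/n)$.*

*(2) If also $W$ is convex and*

$$
\sum_{j\in S}T_j^2\,\mathrm I\{T_j\langle X_j,R\rangle_n<0\}\le\eta^2\|U\|_n^2, \tag{5}
$$

*then $n\ge(2-\epsilon)s\log(p/n)$.*

The conclusion is simultaneous over all these choices, so the loss, link, rule and tuning may depend on the data. It covers every pilot in the row space of $X$, including ridge and minimum-norm estimators. Both constants are sharp, by Theorem 1 and the example in Section 4.2.

For a convex Bregman loss, take $U_i=-\mathrm q_1(Y_i;0)$. The marginal optimality condition shows that the PCR weight is $\bar h_j/(|T_j|-\kappa)_+$, where $\bar h_j$ is the average curvature of the $j$th marginal loss between zero and its penalized minimizer. CR is the case $\kappa=0$. Theorem 2 therefore applies to both when these curvatures are asymptotically equal.

Condition (5) says that the pilot rarely has the wrong sign. Suppose that the observations are i.i.d., the $U_i$ are bounded with $EU_i^2$ bounded away from zero, and their conditional mean increases with the true linear predictor. This is the usual situation in binary regression. Then $ET_S$ is a nonnegative multiple of $\beta_S$ and $E|T_S-ET_S|^2=O(s/n)$. Hence, with probability tending to one, every fit with the correct signs satisfies (5).

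## 4. CHOICE OF WEIGHTS

We return to model (1) and add Condition 2. Thus $\log s=o(\log p)$, which holds whenever $p$ grows exponentially in a power of $n$. The units are chosen so that $1=b_1\le b_s\le B$, and $n/(2s\log p)\to\rho$. The signal and noise enter through the measure

$$
\mu=\lim\frac1s\Big(\sum_{j=1}^s\delta_{b_j}+\sigma^2\delta_1\Big).
$$

By Theorem 1, the Lasso threshold is the total mass $\rho_{\rm L}=\mu([1,B])$.

### 4.1 Componentwise and penalized componentwise regression

For $0\le\phi\le1$, put

$$
h_\phi(t)=(1-\phi)W(t)+\phi t,\qquad \alpha(\phi)=\inf\{h_\phi(t):t\ge0,\ W(t)<\infty\}.
$$

**Theorem 3.** *Assume Conditions 1 and 2. Let $W$ be a fixed convex rule with $W(B)>0$ and $W(t)<\infty$ for some $t\in(0,1)$. Then $W$ succeeds if $\rho>\rho_W$ and fails if $\rho<\rho_W$, where*

$$
\rho_W=\inf_{0\le\phi\le1}\int\Big\{\frac{h_\phi(b)}{\alpha(\phi)}\Big\}^2d\mu(b). \tag{6}
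$$

For $W(t)=1/(|t|-\kappa)_+$ with $0\le\kappa<1$, substituting $\phi/(1-\phi)=(t-\kappa)^{-2}$ gives

$$
\rho_{\rm PCR}(\kappa)=\inf_{t>\kappa}\int\Big\{1+\frac{(b-t)^2}{(b-\kappa)(2t-\kappa)}\Big\}^2d\mu(b).
$$

At $\kappa=0$ this becomes

$$
\rho_{\rm CR}=\frac12\Big\{\rho_{\rm L}+\Big(\int b^2d\mu\int b^{-2}d\mu\Big)^{1/2}\Big\}.
$$

The Cauchy–Schwarz inequality and monotonicity of the integrand in $\kappa$ give $\rho_{\rm L}\le\rho_{\rm CR}\le\rho_{\rm PCR}(\kappa)$. For $\kappa>0$, both inequalities are strict unless $\mu$ is a point mass.

### 4.2 Optimal weights

Let $m_2=\int b^2d\mu$ and $\tau_\rho=(m_2/\rho)^{1/2}$. The number $\tau_\rho$ is the limit of the largest irrelevant $|T_j|$, and $\|Y\|_n(2\log p/n)^{1/2}$ estimates it consistently. Define

$$
c_\rho(t)=\Big(\frac1\rho-\frac{t^2}{m_2}\Big)_+^{1/2},\qquad
\gamma_\rho=\frac{\int b\,c_\rho(b)\,d\mu}{\int_{b\ge\tau_\rho}b^2d\mu},
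$$

$$
\Psi(\rho)=\int c_\rho^2\,d\mu+\gamma_\rho\int b\,c_\rho(b)\,d\mu,\qquad
\rho_*=\inf\{\rho:\Psi(\rho)\le1\}.
$$

We set $\Psi=\infty$ when the denominator of $\gamma_\rho$ vanishes. The function $\Psi$ is nonincreasing.

**Theorem 4.** *Assume Conditions 1 and 2, with $\omega_j=1$.*

*(1) If $\rho>\rho_*$, then for all but countably many $\rho'\in(\rho_*,\rho)$ the following rule succeeds:*

$$
W(t)=\{\gamma_{\rho'}|t|+c_{\rho'}(t)\}\,\mathrm I(|t|<\tau_{\rho'}). \tag{7}
$$

*(2) If $\rho<\rho_*$, every deterministic sequence of rules fails.*

*(3) If $\rho>\mu([1,\tau_\rho])$, the rule $\mathrm I(|t|<\tau)$ succeeds for suitable $\tau>\tau_\rho$. Moreover $\rho_{\rm L}/2\le\rho_*\le\rho_{\rm L}$, and $\rho_*<\rho_{\rm L}$ unless $\mu$ is a point mass.*

Part (2) requires no monotonicity or continuity of the rules. The optimal rule (7) depends on $\mu$, while part (3) offers a simple alternative: leave unpenalized the variables that exceed the marginal noise level, and penalize the others equally. Such zero-one weights are familiar from the capped $L_1$ method of Zhang (2010).

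If $\mu$ has equal masses at $1$ and $B$, then

$$
\frac{\rho_*}{\rho_{\rm L}}=\frac{1+B^{-2}}2,\qquad
\frac{\rho_{\rm CR}}{\rho_{\rm L}}=\frac{(1+B)^2}{4B},
$$

and the zero-one rule is optimal. As $B$ grows, the first ratio tends to $1/2$ and the second diverges.

The coefficients and noise level in the linear simulations of Jiang and Zhang (2013) correspond to $\mu=0.8\delta_1+0.4\delta_{2.5}$. The asymptotic constants for this profile are:

| Optimal | Lasso | CR | PCR, $\kappa=1/2$ |
|---|---|---|---|
| 0.80 | 1.20 | 1.44 | 1.66 |

## APPENDIX A. CONDITIONS

**Condition 1.** $p\to\infty$, $1\le s\le p/2$ and $(s+\log p)/n\to0$. Each $\omega_j$ is a positive function of $(X_j,Y)$, and $\max_j|\omega_j-1|=O_P\{(\log p/n)^{1/2}\}$.

**Condition 2.** $\log s=o(\log p)$ and $1=b_1\le b_s\le B$ for a fixed $B$. The empirical distribution of the $b_j$ converges weakly to $\pi$. Also $\sigma^2/s\to\varsigma^2\in[0,\infty)$ and $n/(2s\log p)\to\rho\in(0,\infty)$.

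Under both conditions, $s\to\infty$ and $\mu=\pi+\varsigma^2\delta_1$.

## APPENDIX B. SOME TECHNICAL LEMMAS

Put $L=(2\log p)^{1/2}$. Assertions below hold with probability tending to one. Order symbols are understood in probability, uniformly over indices and tuning parameters. Orthogonal projections are denoted by $\Pi$.

In model (1), relabel the columns and change their signs so that $S=\{1,\ldots,s\}$ and $\beta_j=b_j$. Let

$$
Z=(X_0,X_S),\quad \Gamma=Z^TZ/n,\quad G=X_S^TX_S/n,\quad y=(\sigma,b_1,\ldots,b_s)^T,\quad u=\|Y\|_n/\sqrt n.
$$

Then $Y=Zy$, and $\|\Gamma-I\|=O(\sqrt{s/n})=o(1)$ in operator norm (Davidson and Szarek, 2001).

For $a\in\mathbb R^s$, write $R(a)=Y-X_Sa$, $g=X_S^TR(a)/n$ and $v=\|R(a)\|_n/\sqrt n$. Orthogonal decomposition gives, uniformly in $a$,

$$
nv^2=\sigma^2\|(I-\Pi_{X_S})X_0\|_n^2+g^TG^{-1}g=\{1+o(1)\}(\sigma^2+|g|^2). \tag{B.1}
$$

A vector that equals $\widehat a>0$ on $S$ and vanishes elsewhere minimizes (2) if and only if $R=R(\widehat a)$ satisfies

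$$
\langle X_j,R\rangle_n=\lambda\omega_jW(T_j),\qquad j\in S, \tag{B.2}
$$

$$
\pm\langle X_k,R\rangle_n\le\lambda\omega_kW(\pm T_k),\qquad k\notin S. \tag{B.3}
$$

If (B.3) is strict, the minimizer is unique, since all minimizers have the same residual and $G$ is invertible.

Exact selection is impossible if $W(T_j)=\infty$ for some $j\in S$, so we consider only outcomes where these weights are finite. Then $Y$ and the residuals solving (B.2), for all $\lambda$, lie in a three-dimensional space $\mathcal V\subset\mathbb R^n$ determined by $Z$. This space is independent of the irrelevant columns.

### B.1 Covering

**Lemma 1.** *Fix $\eta\in(0,1)$.*

*(a) Let $\zeta_1,\ldots,\zeta_N$ be independent standard Gaussian vectors of fixed dimension, with $1\le N\le p$. Every point in the centered ball of radius $(2\log N)^{1/2}$ is within $\eta L$ of some $\zeta_j$.*

*(b) In the setting of Theorem 2, let $\Lambda=\{2\log(p/n)\}^{1/2}$. For every two-dimensional subspace $\mathcal P\subset\mathbb R^n$ and every $z\in\mathcal P$ with $|z|\le\Lambda$, some $k\notin S$ satisfies $|\Pi_{\mathcal P}X_k-z|\le\eta\Lambda$.*

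*Proof.* (a) If the radius is at most $\eta L/2$, use $\zeta_1$. Otherwise reduce the radius by $\eta L/2$ and take an $\eta L/4$-net of the smaller ball, of bounded cardinality. The unit ball around a net point has expected count at least $c\exp\{(\eta L/2-1)^2/2\}\to\infty$. All these balls are therefore occupied.

(b) For a class of VC dimension $D$, a sample of size $C\pi_0^{-1}\{D\log(2/\pi_0)+\log(2/\delta)\}$ meets every member of probability at least $\pi_0$, with probability at least $1-\delta$ (Blumer et al., 1989). Consider the sets of vectors whose projection on some plane lies in a given unit square. They are intersections of four half-spaces, so $D=O(n)$. If the center of the square has norm at most $(1-\eta/2)\Lambda$, the set eventually has probability at least $\pi_0=(n/p)^{1-\eta/2}$. Since $(p-s)\pi_0/\{n\log(p/n)\}\to\infty$, the result applies with $\delta=e^{-n}$. □

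### B.2 A supporting line

**Lemma 2.** *Let $U,R$ be nonzero vectors in a subspace $\mathcal P$, with $U^TR\ge0$, and let $0<\eta<1/2$. Suppose that the points $\Pi_{\mathcal P}X_k$, $k\notin S$, come within $\eta\Lambda/2$ of every point in the centered ball of radius $\Lambda$ in $\mathcal P$. Let $f:[0,\infty)\to[0,\infty]$ be nonincreasing, and suppose that*

$$
\langle X_k,R\rangle_n\le(1+\eta/2)f(\langle X_k,U\rangle_n)
$$

*whenever $k\notin S$ and $X_k^TU>0$. Put $\Lambda'=(1-2\eta)\Lambda$.*

*(a) If $z\in\mathcal P$, $|z|\le\Lambda'$ and $z^TU\ge0$, then $\langle z,R\rangle_n\le f(\langle z,U\rangle_n)$.*

*(b) If $f$ is convex and somewhere finite, there is $\vartheta\in[0,1]$ such that, whenever $f(t)<\infty$,*

$$
(1-\vartheta)f(t)+\vartheta t\ge\Lambda'|(1-\vartheta)R+\vartheta U|/n.
$$

*Proof.* (a) Choose $k$ whose projection is within $\eta\Lambda/2$ of $z+\eta\Lambda(U/|U|+R/|R|)$. Then $X_k^TU>z^TU$ and

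$$
X_k^TR\ge z^TR+\eta\Lambda|R|/2\ge(1+\eta/2)z^TR.
$$

The hypothesis and the monotonicity of $f$ give the claim.

(b) Consider the pairs $(t,x)$ such that $t<\langle z,U\rangle_n$ and $x<\langle z,R\rangle_n$ for some $z\in\mathcal P$ with $|z|\le\Lambda'$. They form an open convex set, which by (a) is disjoint from the epigraph of $f$. The set is closed under decreasing either coordinate, so a separating functional can be normalized to $\vartheta t+(1-\vartheta)x$ with $\vartheta\in[0,1]$. Its supremum over the set is the stated bound. □

### B.3 Conditioning on the marginal coefficients

Define $M=\Gamma-\Gamma yy^T\Gamma/(y^T\Gamma y)$. Then $My=0$, and we write $M^+$ for the inverse of $M$ on $y^\perp$. The next argument is a Gaussian conditioning step of the kind used by Bayati and Montanari (2011).

**Lemma 3.** *Let $V\subset y^\perp$ have dimension at most three and be determined by $\Gamma y$. On an enlarged probability space there are independent standard Gaussian vectors $\zeta_j=(\zeta_j',\zeta_j'')\in\mathbb R\times\mathbb R^3$, $0\le j\le s$, a linear isometry $\iota:V\to\mathbb R^3$, and constants $\chi_n\to1$, such that*

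$$
T_j=b_j-u\{\zeta_j'+o(L)\},\qquad 1\le j\le s, \tag{B.4}
$$

*and, uniformly over $q\in V$ and $0\le j\le s$,*

$$
(M^+q)_j=\chi_nq_j+n^{-1/2}\{(\iota q)^T\zeta_j''+o(L)|q|\}. \tag{B.5}
$$

*Proof.* For bounded $s$, both claims follow from $\|\Gamma-I\|=O(n^{-1/2})$, with any choice of the Gaussian vectors. By passing to subsequences and enlarging $V$, assume that $s\to\infty$ and $\dim V=3$.

The matrix $Z_\perp=Z\Pi_{y^\perp}$ is independent of $Y$, and

$$
\Gamma y=\frac{\|Y\|_n^2}{|y|^2}y+u\frac{Z_\perp^TY}{|Y|},\qquad nM=Z_\perp^T(I-\Pi_Y)Z_\perp.
$$

The vector $-Z_\perp^TY/|Y|$ is standard Gaussian on $y^\perp$. Add an independent Gaussian component along $y$ to obtain $\zeta'$. This changes each entry by $O(1)$. Since $\|Y\|_n^2/|y|^2=1+O(n^{-1/2})$ and $b_j\le|y|$, (B.4) follows.

Condition on $(Y,Z_\perp^TY)$. Then $nM$ is Wishart on $y^\perp$ with $n-1$ degrees of freedom. In orthonormal coordinates on $y^\perp=V\oplus V'$, write $nM=H^TH$ with $H=(H_1,H_2)$ standard Gaussian. For $q\in V$, block inversion shows that $M^+q$ has components $\tilde q$ and $A\tilde q$, where

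$$
\tilde q=n\{H_1^T(I-\Pi_{H_2})H_1\}^{-1}q,\qquad A=-(H_2^TH_2)^{-1}H_2^TH_1.
$$

The matrix in braces is a $3\times3$ Wishart matrix with $n-s+2$ degrees of freedom. Hence $\tilde q=\chi_nq+O(n^{-1/2})|q|$, with $\chi_n=n/(n-s+2)$.

The law of $A$ is invariant under left rotations, and $A^TA=(s/n)\{I+o(1)\}$. Let $D$ be an independent $3\times3$ Wishart matrix with $s-3$ degrees of freedom. By polar decomposition, $\Xi=A(A^TA)^{-1/2}D^{1/2}$ is standard Gaussian, and $A=n^{-1/2}\Xi\{I+o(1)\}$.

Complete the columns of $\Xi$ by independent Gaussian components in the four-dimensional complement of $V'$. This changes each entry by $O(1)$ and produces independent rows $\zeta_j''$, whose law does not depend on the conditioning. Their maximal norm is $O(L)$, which proves (B.5). □

**Lemma 4.** *Fix $C>0$. There are Gaussian vectors $\zeta_j$ satisfying (B.4) with the following property. Suppose that $v\le Cu$ and that $g$ is within Euclidean distance $CvL$ of the span of $T_S$ and $W(T_S)$. Then, for some unit vector $d\in\mathbb R^4$ depending on $a$,*

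$$
a_j=\{1+o(1)\}b_j-\chi_ng_j-v\{d^T\zeta_j+o(L)\},\qquad j\in S. \tag{B.6}
$$

*The remainders are uniform over all such $a$.*

*Proof.* Apply Lemma 3 with $V$ the projection on $y^\perp$ of the span of $(1,0)$, $(0,T_S)$ and $(0,W(T_S))$. Set

$$
r=y-(0,a),\qquad m=\frac{r^T\Gamma y}{y^T\Gamma y},\qquad m'=\frac{r^Ty}{|y|^2},\qquad q=Mr.
$$

Then $m-m'=o(1)$, $q_j=g_j-mT_j$ for $j\in S$, and $M^+q=r-m'y$.

The vector $q\in y^\perp$ is within $CvL$ of some $q'\in V$. On $y^\perp$ we have $\|M^+-\chi_nI\|=o(1)$, so (B.5) yields

$$
b_j-a_j-m'b_j=\chi_n(g_j-mT_j)+n^{-1/2}(\iota q')^T\zeta_j''+o(vL).
$$

Substitute (B.4), noting that $|m|u\le v$. The coefficient of $\zeta_j$ is $(\chi_nmu,\ n^{-1/2}\iota q')$. It has norm $\{1+o(1)\}v$, because $|q|^2=\{1+o(1)\}r^TMr$ and $r^TMr=n(v^2-m^2u^2)$. This gives (B.6). □

Under Condition 2 we have $\max_j|\zeta_j|=o(L)$, $uL\to\tau_\rho$ and $\max_{j\in S}|T_j-b_j|=o(1)$.

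### B.4 A sufficient condition

**Lemma 5.** *Assume Conditions 1 and 2. Let $W$ be a fixed rule, bounded near $[1,B]$, continuous at $1$ and $\mu$-almost everywhere, with $W(1)>0$ and $W(t)/t$ nonincreasing for $t>0$. Define the ellipse*

$$
\mathcal E=\Big\{\rho^{-1/2}\Big(\int bf\,d\mu,\ \int Wf\,d\mu\Big):\int f^2d\mu\le1\Big\}.
$$

*If $x<W(t)$ for all $(t,x)$ in a neighborhood of $\mathcal E$, then $W$ succeeds.*

*Proof.* Fix $\lambda<1/W(1)$ and let $\widehat a$ solve (B.2), with residual $R$. Lemma 4 gives

$$
\widehat a_j=b_j-\lambda W(T_j)+o(1)\ge\{1-\lambda W(1)\}b_j-o(1)>0.
$$

We have $R=Zr$ with $|r-(\sigma,g)|=o(|r|)$. Hence the Gram matrix of $(Y,R/\lambda)$ under $\langle\cdot,\cdot\rangle_n$, divided by $s$, converges to

$$
\Sigma_\lambda=\int(b,W(b))^T(b,W(b))\,d\pi+\varsigma^2(1,1/\lambda)^T(1,1/\lambda).
$$

Given $Z$, the pairs $(T_k,\langle X_k,R\rangle_n/\lambda)$, $k\notin S$, are centered Gaussian. A union bound places them all within $o(1)$ of the image of the unit disc under $\rho^{-1/2}\Sigma_\lambda^{1/2}$. As $\lambda\uparrow1/W(1)$, this image tends to $\mathcal E=-\mathcal E$. Thus (B.3) holds strictly when $\lambda$ is close enough to $1/W(1)$. □

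## APPENDIX C. PROOFS OF THE THEOREMS

### C.1 Proof of Theorem 1

*Part (1).* For small $\eta>0$, put

$$
v_0^2=\frac{\sigma^2}{n-(1+\eta)^2sL^2},\qquad\lambda=(1+\eta)v_0L.
$$

Then $nv_0^2=\sigma^2+s\lambda^2$, and the assumption on $n$ gives

$$
b_j\ge(1+\epsilon)^{1/2}v_0\{L+(2\log j)^{1/2}\},\qquad j\in S.
$$

For the solution of (B.2), (B.1) gives $v=\{1+o(1)\}v_0$. Therefore $\max_{k\notin S}|\langle X_k,R\rangle_n|\le vL<\lambda$.

The inequalities $|\zeta_j|\le(2\log j)^{1/2}+\eta L$ hold for all $j\in S$, except with probability at most $(1+\log s)e^{-(\eta L-2)^2/2}\to0$. By (B.6), every $\widehat a_j$ is positive when $\eta$ is small relative to $\epsilon$.

*Part (2).* Fix a small $\eta>0$, and suppose that some $\lambda$ gives exact selection, with coefficients $\widehat a>0$ and residual $R$. By (B.2), $\langle R,Y\rangle_n\ge\|R\|_n^2>0$, so $|R|\le|Y|$.

Apply Lemmas 1(a) and 2 in $\mathcal V$, with $U=Y$ and $f=\lambda W$, to obtain $\vartheta$. In case (a) take $\vartheta=0$, as Lemma 2(a) permits. From now on $g$ and $v$ refer to

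$$
a=(1-\vartheta)\widehat a\ge0,\qquad R(a)=(1-\vartheta)R+\vartheta Y.
$$

We have $\vartheta u\le v\le u$ and $(1-\vartheta)|R|\le|R(a)|$. The last inequality and the bound on $\omega_j-1$ show that Lemma 4 applies. Lemma 2 gives

$$
(1-\vartheta)\lambda W(t)+\vartheta t\ge(1-3\eta)vL\quad\text{if }t\ge0,\ W(t)<\infty. \tag{C.1}
$$

Since $g_j=(1-\vartheta)\lambda\omega_jW(T_j)+\vartheta T_j$, it follows that

$$
g_j\ge(1-4\eta)vL-2\vartheta(T_j)_-. \tag{C.2}
$$

Now $|(T_S)_-|\le|(\Gamma-I)y|=o(\sqrt n\,u)$. Combining (C.2) with (B.1) yields

$$
\{1+o(1)\}n\ge(1-4\eta)^2sL^2+\sigma^2/v^2. \tag{C.3}
$$

Let $K$ attain the maximum in (3), and put $L_K=(2\log K)^{1/2}\le L$. We claim that

$$
b_K\ge(1-16\eta)v(L+L_K). \tag{C.4}
$$

Together with (C.3), this gives $\{1+o(1)\}n\ge(1-16\eta)^2n_{\rm L}$, a contradiction for small $\eta$.

To prove (C.4), we may assume $b_K\le2vL$, and hence $b_K\le3|y|L/\sqrt n$. There is then a deterministic set $J\subset\{1,\ldots,K\}$ of size at least $\eta K/4$ on which the $b_j$ vary by at most $\eta|y|L/\sqrt n$. Let $d$ be the vector in (B.6). By Lemma 1(a), each $x\in[0,L_K]$ has an index $j(x)\in J$ with $|\zeta_{j(x)}-xd|\le\eta L$. Since $a\ge0$,

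$$
\{1+o(1)\}b_K\ge\chi_ng_{j(x)}+v(x-2\eta L). \tag{C.5}
$$

By (C.2) and (C.5), it suffices to show that $\vartheta(T_{j(L_K)})_-\le4\eta vL$.

In case (a), this holds because $\vartheta=0$. In case (c), (B.4) gives $(T_j)_-=o(uL)$ for all $j\in S$, which is enough.

In case (b), let $b_J=\min_{j\in J}b_j$ and let $d_1$ be the first coordinate of $d$. By (B.4),

$$
|T_{j(x)}-(b_J-uxd_1)|\le4\eta uL.
$$

The desired bound follows if $b_J-uL_Kd_1\ge0$. Otherwise $b_J=uxd_1$ for some $x\in[0,L_K]$, and $j=j(x)$ has $|T_j|\le4\eta uL$. Its weight is finite, so (C.1) applies at $t=uL/2$ and gives $(1-\vartheta)\lambda W(uL/2)\ge vL/4$. Assumption (b) gives $W(T_j)\ge(8\eta)^{-\nu}W(uL/2)$. Hence

$$
g_j\ge\{(8\eta)^{-\nu}/5-4\eta\}vL>3vL
$$

for small $\eta$. This contradicts (C.5) and $b_K\le2vL$. □

### C.2 Proof of Theorem 2

Work on the event of Lemma 1(b), with $\|G\|\le1+o(1)$. Let $\mathcal P$ be a plane containing $U$ and $R$. Lemma 2, with $2\eta$ in place of $\eta$, applies to whichever of $\pm U$ has a nonnegative inner product with $R$. Write

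$$
D_\vartheta=\max_\pm|(1-\vartheta)R\pm\vartheta U|.
$$

Then $D_\vartheta>0$ and $D_\vartheta\ge\vartheta|U|$.

For $j\in S$, let $f_j$ equal $\infty$ on $[0,|T_j|)$ and $W(|T_j|)$ elsewhere. It is convex and nonincreasing, and $f_j\ge W$. Lemma 2(b) and equality in (4) give a $\vartheta$ for which

$$
(1-\vartheta)|\langle X_j,R\rangle_n|+\vartheta|T_j|\ge(1-5\eta)\Lambda D_\vartheta/n. \tag{C.6}
$$

The left side is at most $|\Pi_{\mathcal P}X_j|D_\vartheta/n$. Consequently

$$
s(1-5\eta)^2\Lambda^2\le\sum_{j\in S}|\Pi_{\mathcal P}X_j|^2\le2n\|G\|,
$$

which proves part (1).

If $W$ is convex, apply Lemma 2(b) to $W$ itself. Then (C.6) holds with one $\vartheta$ for all $j\in S$. Its left side is at most

$$
|\langle X_j,(1-\vartheta)R+\vartheta U\rangle_n|+2\vartheta|T_j|\,\mathrm I\{T_j\langle X_j,R\rangle_n<0\}.
$$

Taking Euclidean norms over $S$ and using (5), we obtain $(1-5\eta)\Lambda\sqrt{s/n}\le\|G\|^{1/2}+2\eta$. This proves part (2). □

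### C.3 Proof of Theorem 3

The function $\alpha$ is a finite infimum of affine functions. It is thus concave and upper semicontinuous, and hence continuous on $[0,1]$.

If $\rho>\rho_W$, choose $\phi\in(0,1)$ with $\int h_\phi^2d\mu<\rho\,\alpha(\phi)^2$. Since $\int bW\,d\mu\ge0$, every $(t,x)\in\mathcal E$ satisfies

$$
(1-\phi)x+\phi|t|\le\Big(\rho^{-1}\int h_\phi^2d\mu\Big)^{1/2}<\alpha(\phi).
$$

The strict inequality persists near $\mathcal E$ and implies $x<W(|t|)\le W(t)$. Lemma 5 gives success.

Conversely, suppose that exact selection occurs, and use the notation of Section C.1, part (2). Write

$$
(1-\vartheta)\lambda W(t)+\vartheta t=c\,h_\phi(t),\qquad c=(1-\vartheta)\lambda+\vartheta.
$$

By (C.1), $c\,\alpha(\phi)\ge(1-3\eta)vL$, so $vL=O(c)$. The functions $h_\phi$ are equicontinuous and uniformly bounded away from zero and infinity near $[1,B]$. Hence $g_j=\{1+o(1)\}c\,h_\phi(b_j)$.

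Applying (B.6) to $a_1\ge0$ gives $c\,h_\phi(1)\le1+o(1)$. Therefore (B.1) yields

$$
nv^2\ge\{1-o(1)\}c^2s\int h_\phi^2d\mu.
$$

Combining the two bounds on $v$ gives $\rho\ge(1-3\eta)^2\rho_W-o(1)$. This is impossible for small $\eta$ if $\rho<\rho_W$. □

### C.4 Proof of Theorem 4

*Part (1).* Take $\rho'\in(\rho_*,\rho)$ such that $\tau_{\rho'}$ is neither $1$ nor an atom of $\mu$. Note that $\tau_{\rho'}>\tau_\rho$.

If $\tau_{\rho'}<1$, all relevant weights vanish and all irrelevant weights are bounded below. Lemma 4 gives $\widehat a_j=b_j+o(1)$, and a large fixed $\lambda$ makes (B.3) strict.

If $\tau_{\rho'}>1$, write $W(b)=\gamma_{\rho'}b+\psi(b)$. The definitions give $\int b\psi\,d\mu=0$ and $\int\psi^2d\mu=\Psi(\rho')\le1$. Every $(t,x)\in\mathcal E$ therefore satisfies $|t|\le\tau_\rho$ and

$$
x\le\gamma_{\rho'}t+c_\rho(t)<W(t).
$$

The rule is continuous near $[-\tau_\rho,\tau_\rho]$, so Lemma 5 applies.

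*Part (2).* Choose $\rho'\in(\rho,\rho_*)$ such that $\tau'=\tau_{\rho'}$ is not an atom of $\mu$. Then $\Psi(\rho')>1$, which forces $1<\tau'<\tau_\rho$. Fix $\eta>0$ with $(1-\eta)/\rho>1/\rho'$.

First, we show that a relevant variable cannot occupy an exceptional point of the rule. Partition $[1/2,B+1]$ into $O(L)$ intervals of length at most $1/L$. For distinct $j,l\in S$, put $F_l(t)=W(t)-tW(T_l)/T_l$. Let $I_{jl}$ be the set of points in the interval containing $T_j$ at which $F_l(t)\le F_l(T_j)$.

For any measurable function on an interval, the points whose sublevel set has length at most $\delta$ form a set of length at most $\delta$. Given $(Y,T_l)$, the density of $T_j$ is $O(L)$, by the representation of $\Gamma y$ in Lemma 3. A union bound with $\delta=s^{-2}L^{-3}$ shows that every $I_{jl}$ has length at least $\delta=p^{-o(1)}$.

Second, we find irrelevant competitors. Suppose $b_j<\tau'$, and put $x_j=(1-\eta-b_j^2/\tau_\rho^2)^{1/2}$. Given $Z$, for a unit vector $e\in\mathcal V\cap Y^\perp$ and $k\notin S$, independence of the two Gaussian coordinates gives

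$$
P(T_k\in I_{jl},\ e^TX_k\ge x_jL\mid Z)\ge p^{-b_j^2/\tau_\rho^2-x_j^2-o(1)}=p^{-1+\eta-o(1)}.
$$

Take a union bound over $j$, $l$ and a $1/L$-net of directions, and use $\max_{k\notin S}|\Pi_{\mathcal V}X_k|\le2L$. It follows that, for all such $j$, $l$ and $e$, some $k\notin S$ satisfies

$$
T_k\in I_{jl},\qquad e^TX_k\ge x_jL-2. \tag{C.7}
$$

Third, suppose that exact selection occurs. Define $r,m,m',q$ as in Lemma 4 with $a=\widehat a$, and put $E=R-mY$. Then $q\in V$. Also $q\ne0$, since $r_0=y_0$ and $r\ne y$. Moreover $\|E\|_n=\{1+o(1)\}|q|$.

Given $j$ with $b_j<\tau'$, choose $l\ne j$ in $S$ with $|q_l|\le2|q|/\sqrt s$. Take $k$ from (C.7) with $e=E/|E|$. By (B.2) and (B.3),

$$
\langle X_k,E\rangle_n\le\lambda F_l(T_k)+\frac{T_kq_l}{T_l}
\le q_j+\frac{(T_k-T_j)q_l}{T_l}=q_j+o(|q|/\sqrt s).
$$

Thus $\bar q=\sqrt s\,q/|q|$ satisfies

$$
\bar q_j\ge\rho^{-1/2}x_j-o(1)\ge c_{\rho'}(b_j)\qquad\text{if }b_j<\tau'. \tag{C.8}
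$$

Since $M^+q=r-m'y$, $b_1=1$ and $\widehat a_1>0$, we have $(M^+q)_0>\sigma(M^+q)_1$. By (B.5) and (C.8),

$$
\bar q_0/\sqrt s\ge\varsigma c_{\rho'}(1)-o(1). \tag{C.9}
$$

Last, the identity $y^T\bar q=0$, with (C.8) and (C.9), gives

$$
-\frac1s\sum_{b_j\ge\tau'}b_j\bar q_j\ge\int b\,c_{\rho'}(b)\,d\mu-o(1).
$$

Apply the Cauchy–Schwarz inequality to the left side. If $\mu([\tau',B])=0$, this is already a contradiction. Otherwise it bounds $s^{-1}\sum_{b_j\ge\tau'}\bar q_j^2$ from below. Adding the contributions from (C.8) and (C.9), we obtain $1=|\bar q|^2/s\ge\Psi(\rho')-o(1)$, again a contradiction.

*Part (3).* Choose $\tau>\tau_\rho$, neither $1$ nor an atom of $\mu$, with $\mu([1,\tau])<\rho$. If $\tau<1$, argue as in part (1). If $\tau>1$, every $(t,x)\in\mathcal E$ has $|t|\le\tau_\rho$ and $x\le\{\mu([1,\tau])/\rho\}^{1/2}<1$, so Lemma 5 gives success.

Together with part (2), this proves $\rho_*\le\rho_{\rm L}$. The number $\tau_{\rho_{\rm L}}^2$ is the mean of $b^2$ under $\mu/\rho_{\rm L}$. Unless $\mu$ is a point mass, it therefore has positive mass above $\tau_{\rho_{\rm L}}$. Then $\rho>\mu([1,\tau_\rho])$ for some $\rho<\rho_{\rm L}$, so $\rho_*<\rho_{\rm L}$.

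Finally, $c_\rho(b)^2\ge1/\rho-b^2/m_2$ implies $\Psi(\rho)\ge\rho_{\rm L}/\rho-1$. Hence $\rho_*\ge\rho_{\rm L}/2$. □

## REFERENCES

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* **57** 764–785.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* **36** 929–965.

Chatterjee, S., Hastie, T., and Tibshirani, R. (2025). Univariate-guided sparse regression. *arXiv:2501.18360.*

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland, Amsterdam.

Fletcher, A. K., Rangan, S., and Goyal, V. K. (2009). Necessary and sufficient conditions for sparsity pattern recovery. *IEEE Trans. Inform. Theory* **55** 5758–5772.

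Genovese, C. R., Jin, J., Wasserman, L., and Yao, Z. (2012). A comparison of the lasso and marginal regression. *J. Machine Learning Res.* **13** 2107–2143.

Huang, J., Ma, S., and Zhang, C.-H. (2008). Adaptive Lasso for sparse high-dimensional regression models. *Statist. Sinica* **18** 1603–1618.

Jiang, Y. and Zhang, C. (2013). High-dimensional regression and classification under a class of convex loss functions. *Statistics and Its Interface* **6** 285–299.

Su, W., Bogdan, M., and Candès, E. (2017). False discoveries occur early on the Lasso path. *Ann. Statist.* **45** 2133–2150.

Tibshirani, R. (1996). Regression shrinkage and selection via the Lasso. *J. Roy. Statist. Soc. Ser. B* **58** 267–288.

van de Geer, S., Bühlmann, P., and Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso). *Electr. J. Statist.* **5** 688–749.

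Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55** 2183–2202.

Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. *J. Machine Learning Res.* **11** 1081–1107.

Zhou, S., van de Geer, S., and Bühlmann, P. (2009). Adaptive Lasso for high dimensional regression and Gaussian graphical modeling. *arXiv:0903.2515.*

Zou, H. (2006). The adaptive Lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101** 1418–1429.
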